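# A Short Regret Analysis for Stochastic Bandits with Delay-Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Cella and Cesa-Bianchi for learning the best ranking policy with $\mathcal O(k\ln\ln T)$ switches, where $k$ is the number of arms and $T$ is the horizon. The proof charges the regret of each block of plays to the length of the same policy's next block. The original statement needs a small correction. Its bound holds with an absolute constant once the number of active policies is replaced by $k$ in one line of the algorithm. For the unchanged algorithm, the same proof gives the bound with an extra factor of order $\min\{\ln k,\ln\ln T\}$, and an example shows that this factor cannot be replaced by a constant.

## 1 Introduction

A listener who has just heard a song of some genre may need a while before enjoying that genre again. Cella and Cesa-Bianchi (2020) model this effect by a bandit problem, B2DEP, in which an arm recovers its expected payoff as time passes after a pull. Their learner competes against the best *ranking policy*, that is, the best policy cycling over the top $m$ arms for some $m$. Their main learning result (Theorem 3 in their paper) states that an elimination algorithm, which switches policy $\mathcal O(k\ln\ln T)$ times, has regret

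$$
\mathcal O\left(k^2\ln\ln T+\sqrt{kT\Big(\ln\frac k\delta+\ln\ln\ln T\Big)}\right)\tag{1}
$$

with probability at least $1-\delta$.

Their proof adds up the regret stage by stage, over $S$ stages of lengths $T_s=T^{1-2^{-s}}$. Its last step treats $\sum_{s=2}^S T_s/\sqrt{T_{s-1}}=(S-1)\sqrt T$ as being of order $\sqrt T$. The argument therefore gives (1) only with an extra factor $\ln\ln T$ on the square root. The $\widetilde{\mathcal O}(\sqrt{kT})$ rate announced in their abstract is unaffected.

In this paper we add up the regret policy by policy. If a policy survives a stage, then its regret in that stage is at most $\varepsilon$ times the number of pulls allotted to it in the *next* stage, where $\varepsilon$ is roughly $\sqrt{k/T}$. The allotments total at most $2T$, so all these contributions together are at most $2\varepsilon T$. Only one stage per policy remains, and it costs at most $\varepsilon T$ times that policy's share of the stage.

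In Section 4 we turn this observation into a complete proof, whose only external ingredient is Hoeffding's inequality. It gives (1), with an absolute constant, when each active policy is allotted $T_s/k$ pulls in stage $s$. The original algorithm divides $T_s$ by the number of active policies instead. For that algorithm our proof gives (1) for every fixed $k$, and loses a factor of order $\min\{\ln k,\ln\ln T\}$ in general.

In Section 5 we show that this loss comes from the algorithm: **with a constant independent of $k$, bound (1) is false for the original algorithm.** Some correction is therefore necessary. We also describe a second correction, which keeps the original allocation and changes only the confidence radius.

## 2 Related works

The algorithm and its stage lengths come from Cesa-Bianchi, Dekel and Shamir (2013, Theorem 6), whose analysis Cella and Cesa-Bianchi adapt. Related schedules are used in batched bandits by Perchet et al. (2016) and by Li and Scarlett (2022). The recurrence $T_s=\sqrt{TT_{s-1}}$ and the stage count used below both appear in the latter work.

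The closest analysis is that of Gao et al. (2019, Theorem 4), who also bound the regret of each arm through its last batch. They treat three classes of arms separately and order the arms by elimination time. With $\mathcal O(\ln\ln T)$ batches, they obtain expected regret of order $\ln k\sqrt{kT\ln(kT)}$. Our proof of (1) needs neither the classes nor the ordering. We borrow their harmonic sum only for the uncorrected algorithm. Qiao and Wu (2026) handle arbitrary batch lengths by combining the elimination order with batch merging and the Cauchy–Schwarz inequality.

In kernelized bandits, Ma, Chen and Scarlett (2026) remove an analogous factor $\ln\ln T$ by changing the stage lengths to $T^{1-a^s}$ with $a>1/2$ and showing that the final stage dominates. We keep the stage lengths, and an index shift takes the place of the series estimate.

Allotting each arm a number of pulls that does not depend on the active set is a known device; see Auer and Ortner (2010) and Esfandiari et al. (2021). The argument that the best action survives is also standard (Even-Dar et al., 2006). We use it in the compact form of Esfandiari et al. (2021, Theorem 5.1), which replaces both the two-part inductive claim and the subsequent chain of inequalities in the original proof. Our contributions are the index shift, the resulting bounds, and the counterexample.

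## 3 The B2DEP setting

There are $k\ge2$ arms, indexed by $\mathcal K=\{1,\dots,k\}$. Suppose that arm $i$ is pulled $\tau$ rounds after its previous pull, with $\tau=0$ for a first pull. The payoff is then an independent draw from a distribution on $[0,1]$, determined by $i$ and $\tau$, with mean

$$
\mu_i(\tau)=\big(1-f(\tau)\,\mathbb I\{0<\tau\le d_i\}\big)\mu_i .
$$

The baselines $\mu_i$, the delays $d_i>0$, and the nonincreasing function $f:\mathbb N\to[0,1]$ are unknown. As in the original theorem, the ordering $\mu_1>\dots>\mu_k$ is known.

One *play* of the ranking policy $\pi_m$ pulls arms $1,\dots,m$ in order. If it directly follows another play of $\pi_m$, then all its delays equal $m$, and its mean payoff per pull is

$$
g(m)=\frac1m\sum_{j=1}^m\mu_j(m).
$$

Let $r^\star$ maximize $g$, and write $\Delta_m=g(r^\star)-g(m)$. The *ghost policy* repeats $\pi_{r^\star}$, and $G_T(\pi_{\rm ghost})$ is its expected total payoff in $T$ rounds. A learner that pulls arm $I_t$ with delay $\tau_t$ in round $t$ has regret

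$$
R_T=G_T(\pi_{\rm ghost})-\sum_{t=1}^T\mu_{I_t}(\tau_t).
$$

This is the random quantity bounded in the original proof, where it is written $G_T(\pi_{\rm ghost})-G_T(\pi_{\rm low})$. Since $R_T\le T$, a bound holding with probability $1-\delta$ also bounds the expected regret, up to an additive $\delta T$.

We use the following inequality of Hoeffding (1963, Theorem 2). If $\bar X$ is the average of $N$ independent $[0,1]$-valued random variables, not necessarily identically distributed, then $\mathbb P(|\bar X-\mathbb E\bar X|>c)\le2e^{-2Nc^2}$ for all $c>0$.

## 4 Learning the ghost policy

Fix $\delta\in(0,1)$ and $T\ge16$, so that $\ln\ln\ln T>0$. For $s\ge0$, set

$$
T_s=T^{1-2^{-s}},\qquad C_s=\sqrt{\frac{kL}{2T_s}},\qquad\text{where}\quad L=\ln\frac{2kS}{\delta},\quad S=\lceil\log_2\log_2T\rceil+1 .
$$

> **Algorithm 1** ($\pi_{\rm low}$)
>
> Let $\mathcal A_1=\mathcal K$. For stages $s=1,2,\dots$, halting as soon as $T$ pulls have been made:
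>
> 1. Set the allotment $n_s=T_s/k_s$.
> 2. For each $m\in\mathcal A_s$, make $\lceil n_s/m\rceil+1$ consecutive plays of $\pi_m$. Let $\widehat g_s(m)$ be their average payoff per pull, leaving out the first play.
> 3. Let $\mathcal A_{s+1}=\big\{m\in\mathcal A_s:\ \max_{j\in\mathcal A_s}\widehat g_s(j)-\widehat g_s(m)\le2C_s\big\}$.

The *original allocation* is $k_s=|\mathcal A_s|$, and the *corrected allocation* is $k_s=k$. We call the plays of one policy in one stage a *block*.

We have made two details of the original description precise. The number of plays is rounded up, and $S$ is fixed in advance. The original formula for $S$ involves future active sets, although $S$ is already needed in stage 1. The supplementary material compares the two definitions.

**Theorem 1.** *On any instance of B2DEP, Algorithm 1 makes fewer than $kS$ switches. With probability at least $1-\delta$,*

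$$
R_T\le 2k(kS+1)+(W+2)\sqrt{8kTL},
$$

*where $W=1$ for the corrected allocation and $W=\min\{1+\ln k,\,S\}$ for the original one.*

Since $S=\mathcal O(\ln\ln T)$ and $L=\mathcal O\big(\ln\frac k\delta+\ln\ln\ln T\big)$, the case $W=1$ is bound (1) with an absolute constant.

**Proof.** *Counting blocks.* For $s\ge S-1$ we have $T_s\ge T/2$, and so $n_s\ge T/(2k)$. Hence at most $2k$ blocks begin from stage $S-1$ onwards, and at most $k(S-2)+2k=kS$ begin overall. This bounds the number of switches.

Measure the mean of each pull against $g(r^\star)$. In a block of $\pi_m$, even one cut short by the horizon, the first and last plays together lose at most $2k$. There are at most $n_s/m$ other plays, and each loses $m\Delta_m$. Setting aside the first and last plays of the ghost policy likewise gives $G_T(\pi_{\rm ghost})\le Tg(r^\star)+2k$. Thus, if $s_m$ is the last stage that begins with $m$ active,

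$$
R_T\le2k(kS+1)+\sum_{m\in\mathcal K}\Delta_m\,(n_1+\dots+n_{s_m}).\tag{2}
$$

*Bounding gaps.* Given the history before a completed block, $\widehat g_s(m)$ has mean $g(m)$ and averages at least $T_s/k$ independent payoffs. So it errs by more than $C_s$ with probability at most $2e^{-L}=\delta/(kS)$. With probability at least $1-\delta$ this happens in none of the blocks, which we assume from now on.

As long as $r^\star\in\mathcal A_s$, the difference tested in line 3 is within $2C_s$ of $\Delta_m$. Hence $r^\star$ passes every test, and any $m$ that passes has $\Delta_m\le4C_s$. Put $\varepsilon=\sqrt{8kL/T}$. Using $T_s^2=T\,T_{s-1}$, we obtain

$$
\Delta_m\le4C_{s-1}=\varepsilon\,\frac{T_s}{T_{s-1}}=\varepsilon\,\frac{T}{T_s}\qquad\text{for all }m\in\mathcal A_s.\tag{3}
$$

This includes $s=1$, because $4C_0\ge1$.

*Shifting the sum.* Since $k_s\le k_{s-1}$, the first form of (3) gives $\Delta_mn_{s-1}\le\varepsilon n_s$ for $2\le s\le s_m$. The second form gives $\Delta_mn_{s_m}\le\varepsilon T/k_{s_m}$. Therefore

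$$
\Delta_m\,(n_1+\dots+n_{s_m})\le\varepsilon\Big(n_2+\dots+n_{s_m}+\frac{T}{k_{s_m}}\Big).
$$

The allotments of all policies total at most $T$ before the final stage, and at most $T$ in that stage. So the sum in (2) is at most

$$
\varepsilon T\Big(2+\sum_{m\in\mathcal K}\frac1{k_{s_m}}\Big),\qquad\text{where }\varepsilon T=\sqrt{8kTL}.\tag{4}
$$

When $k_s=k$ the sum in (4) equals $1$, which proves the theorem for the corrected allocation.

When $k_s=|\mathcal A_s|$, list the policies by decreasing $s_m$, as in Gao et al. (2019). The $i$-th has $k_{s_m}\ge i$, so the sum is at most $1+\ln k$. It is also at most $S$, because each stage contributes at most $1$, and $T_{S-1}+T_S\ge T$ leaves room for at most $S$ stages. ∎

## 5 Limits of the original allocation

The original allocation hands the pulls of eliminated policies to the survivors, but keeps a radius $C_s$ computed for only $T_s/k$ samples. If half of the active policies leave in each stage, then each stage adds $1/2$ to the sum in (4). We now show that the regret can grow in the same way.

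**Theorem 2.** *Let $k=2^n$ with $n\ge1$, and suppose that $T\ge(4k)^{2k}$ and $2kL\le\sqrt T$. There is an instance of B2DEP with deterministic payoffs on which Algorithm 1, run with the original allocation, has*

$$
R_T\ge\frac{\log_2k}{17}\sqrt{kTL}.
$$

Fix any $\delta$, take $T=(4k)^{2k}$, and let $k$ grow. The hypotheses eventually hold, and the expression in (1) is $\mathcal O(\sqrt{kTL})$. The regret exceeds it by a factor of order $\ln k$, which here is also of order $\ln\ln T$. So (1) fails on these instances, while Theorem 1 is tight up to a constant. As the run is deterministic, the same conclusion holds for expected and realized regret.

**Proof.** The hypotheses give $C_1\le1/2$ and

$$
C_{s-1}/C_s=T^{2^{-s-1}}\ge T^{1/(2k)}\ge4k\qquad(1\le s\le n).\tag{5}
$$

They also give $T_{n+1}\le T/(4k)$. The first $n+1\le k$ stages thus take at most $k\big(T/(4k)+2k^2\big)<T$ pulls, so they are all completed.

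Take $f\equiv0$, let arm $j$ always pay $\mu_j$, and put $b_s=k2^{1-s}$. Set $\mu_1=1$. For $s=1,\dots,n$, choose

$$
1-\mu_j\in\big[C_s,\tfrac32C_s\big]\qquad\text{for }b_s/2<j\le b_s,
$$

strictly increasing in $j$. By (5) we have $1=\mu_1>\dots>\mu_k>0$. Hence $r^\star=1$, every pull has nonnegative regret, and $\Delta_m=\frac1m\sum_{j\le m}(1-\mu_j)$.

Let $1\le s\le n$. If $m\le b_s$, then $\Delta_m\le\frac32C_s$. If $m>b_s$, then $\Delta_m\ge C_{s-1}/k\ge4C_s$. All estimates are exact, so $\mathcal A_{s+1}=\{1,\dots,b_s\}$.

At least $b_s/4$ of these policies have $m>3b_s/4$. Each of them has $\Delta_m\ge\big(1-\frac{b_s}{2m}\big)C_s\ge C_s/3$, and receives at least $T_{s+1}/b_s$ pulls in stage $s+1$. The regret in that stage is therefore at least

$$
\frac{T_{s+1}C_s}{12}=\frac1{12}\sqrt{\frac{kTL}2}\ge\frac{\sqrt{kTL}}{17}.
$$

Summing over $s=1,\dots,n$ completes the proof. ∎

The mismatch between allocation and radius can also be removed by changing the radius. This again yields (1), and the proof is in the supplementary material.

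**Fact 1.** *If Algorithm 1 is run with the original allocation and with $C_s=\sqrt{|\mathcal A_s|L/(2T_s)}$, then Theorem 1 holds with $W=4$.*

## 6 Conclusions

Bound (1) follows from Hoeffding's inequality and the identity $T_s^2=T\,T_{s-1}$, once the allocation and the confidence radius refer to the same sample size. Without this correction, the same argument gives a bound that is tight on the instances of Theorem 2. Like the original theorem, our result takes the ordering of the arms as given. It would be interesting to know whether an equally short analysis exists when the ordering and the cutoff $r^\star$ are learned together.

---

# Supplementary Material

## 1 Proof of Fact 1

Let $\sigma$ be the final stage. Write $a_s=|\mathcal A_s|$ for $1\le s\le\sigma$, and set $a_0=k$ and $a_{\sigma+1}=0$. The block count and (2) are unchanged. Each estimate in stage $s$ uses at least $T_s/a_s$ payoffs, so Hoeffding's inequality gives the same error probability for the new radius.

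The two bounds on $\Delta_m$ in (3) now gain a factor $\sqrt{a_{s-1}/k}\le1$. We keep this factor only in the last stage of each policy. Exactly $a_s-a_{s+1}$ policies have $s_m=s$, so the sum in (4) is replaced by

$$
\frac1{\sqrt k}\sum_{s=1}^{\sigma}\Big(1-\frac{a_{s+1}}{a_s}\Big)\sqrt{a_{s-1}}
\le\frac1{\sqrt k}\sum_{s=1}^{\sigma}\frac{a_{s-1}-a_{s+1}}{\sqrt{a_{s-1}}}
\le\frac2{\sqrt k}\sum_{s=1}^{\sigma}\big(\sqrt{a_{s-1}}-\sqrt{a_{s+1}}\big)\le4 .
$$

The first two inequalities use $a_{s-1}\ge a_s\ge a_{s+1}$, and the last sum telescopes. ∎

A weighted version of the leftmost sum appears in the gap-dependent analysis of Qiao and Wu (2026).

## 2 The choice of $S$

Cella and Cesa-Bianchi define the radius through

$$
S'=\min\Big\{j:\ \sum_{s\le j}\big(|\mathcal A_s|+T_s\big)\ge T\Big\}.
$$

We check that Theorem 2 does not depend on our use of $S$ in its place.

Since $T_{S-1}+T_S\ge T$, we have $S'\le S$. On the other hand $T_{S-2}<T/2$, and the ratio $T_s/T$ is squared each time $s$ decreases by one. Hence

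$$
\sum_{s\le S-2}T_s<T\Big(\frac12+\frac14+\frac1{16}+\frac1{256}+\cdots\Big)<\frac{7T}8 .
$$

It follows that $S'\in\{S-1,S\}$ whenever $kS\le T/8$, whatever the active sets are. This condition holds in Theorem 2, where $k\le T^{1/4}/4$ and $S\le\sqrt T$.

As $S\ge3$, replacing $S$ by $S-1$ lowers $L\ge\ln12$ by at most $\ln(3/2)$. Each elimination threshold therefore stays in $[1.8\,C_s,\,2C_s]$. In the proof of Theorem 2, every gap tested in a stage $s\le n$ is at most $\frac32C_s$ or at least $4C_s$. The first $n+1$ stages of the run are thus the same under either definition, and so is the lower bound.
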